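# SHORT SIMPLEX PATHS FOR BLOCK-ANGULAR LINEAR PROGRAMS WITH SMALL OR LEONTIEF BLOCKS AND GROWING COUPLING

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of primal simplex iterations that suffice to solve a block-angular linear program with $n$ columns, $m_0$ coupling constraints and $p$ coupling variables. Suppose that $p=O(\log n)$ and that each block has a bounded number of rows. Then from every feasible basis there is a primal pivot sequence to an optimal basis whose length is at most a polynomial in $n$ times the worst case for an unstructured problem with $O(m_0+1)$ columns. In particular, the length is polynomial when $m_0\le 2^{O(\sqrt{\log n})}$. The number of blocks and the real data are arbitrary.

The result extends to Leontief blocks of any size, provided their right-hand sides are positive and the coupling variables have nonpositive coefficients in their rows. It also extends to nested blocks of bounded depth and width, and to a restricted class of staircase blocks. All cases follow from one theorem on polyhedra whose faces have few facets. The proofs show that short pivot sequences exist. They do not give an efficient pivot rule.

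# CHAPTER 1. GENERAL

## 1.1. Introduction and Summary

Winkler [15] separates a simplex method into a data-handling structure and a strategy. For block-angular problems he reduces the first to operations on single blocks and on a Working Basis, whose dimension is at most the number of coupling constraints plus the number of coupling variables. The number of iterations that a strategy needs is left to experiment (his Sections 4.1-6 and 5.6-5).

We show that the coupling also governs the number of iterations needed by the best primal strategy. Let $H(N)$ be the worst case of this number over all linear programs with at most $N$ columns. If every block has at most $s\ge1$ rows, we obtain the bound

$$n^{\,C\log(s+1+p/\log n)}\;H\big(78(s+1)(m_0+1)\big),\tag{1.1}$$

where $C$ is an absolute constant. For fixed $s$ and $p=O(\log n)$, the blocks and the coupling variables together therefore cost only a polynomial factor.

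For a general polyhedron of dimension $d$ with $n$ facets, Kalai [7] and Kalai and Kleitman [8] obtained paths of length $n^{O(\log d)}$. Todd [14] and Liu, Ge and Ye [11] sharpened the diameter bound without changing the order of its exponent. Larman's diameter bound [10] is $O(2^dn)$. Santos [13] surveys the subject. In a block-angular problem $d$ grows with the number of blocks, so none of these bounds is polynomial.

Polynomial diameter bounds are known for matrices with bounded subdeterminants [2], for polytopes dual to flag complexes [1], and for Leontief substitution systems without additional rows [6]. Borgwardt, Grewe and Lee [3] bound the diameter of a 2-sum of two polyhedra. Cslovjecsek et al. [4] solve block-angular problems with a fixed number of coupling rows in nearly linear time, and Natura [12] proves a polynomial bound for circuit walks. Neither of these last two results concerns paths along edges. We know of no earlier polynomial bound in the range covered by (1.1).

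Our starting point is the argument of [7] and [8], whose combinatorial content is studied in [5]. That argument finds one facet common to the two ends of a long path and holds it fixed. The new ingredient here is a potential function that allows us to hold a constant fraction of the facets at once.

Chapter 2 proves the general theorem. Chapter 3 applies it to problems with coupling constraints and variables. Chapter 4 treats nested and staircase blocks, and Chapter 5 states what remains open.

## 1.2. Concepts and Terminology

Logarithms are to base 2 unless written $\ln$. A *problem* is a feasible linear program

$$\max\{cx:\ Ax=b,\ x\ge0\}\tag{1.2}$$

with finite optimum, where $A$ is a real $m\times n$ matrix of rank $m$ and $n\ge2$.

**Primal pivots.** A primal pivot brings in a column with strictly positive reduced profit and removes a column attaining the minimum ratio. A basis is optimal if it is feasible and no reduced profit is positive. Let $\Lambda$ be the least number such that, from every feasible basis, some sequence of at most $\Lambda$ primal pivots reaches an optimal basis. Let $H(N)$ be the largest $\Lambda$ among problems with at most $N$ columns.

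**Degeneracy.** Given a starting basis $B$, replace $b$ by $b+B(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^T$. For small $\varepsilon>0$ this standard perturbation keeps $B$ feasible and makes every basic solution nondegenerate. Feasible bases, primal pivots and optimal bases of the perturbed problem retain these properties in the original one. It therefore suffices to treat nondegenerate problems, provided our hypotheses survive a small change of $b$.

**Faces.** Let $Q$ be the feasible polyhedron of a nondegenerate problem. A primal pivot is a move along an edge of $Q$ that strictly increases $cx$. A sequence of such edges is an *improving path*.

At a vertex $v$, the set $Z(v)$ of zero coordinates has $n-m$ elements. For a set $F$ of columns write

$$Q_F=\{x\in Q:x_F=0\},\qquad L_F=\{z:Az=0,\ z_F=0\}.$$

A nonempty $Q_F$ contains a vertex, is parallel to $L_F$, and has dimension $d(F)=n-m-|F|$. Its facets correspond one-to-one to the columns in

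$$V(F)=\{g\notin F:\ Q_{F\cup\{g\}}\ne\emptyset\}.$$

**Pinning columns.** Fix a set $Y$ of $p$ columns, which later will be the coupling variables. Let $r(F)\le p$ be the dimension of the projection of $L_F$ onto the coordinates in $Y$. This number cannot increase when $F$ grows. A column $g\in V(F)$ is *pinning* for $F$ if $r(F\cup\{g\})<r(F)$. Otherwise it is *ordinary*.

# CHAPTER 2. IMPROVING PATHS WHEN FACES HAVE FEW FACETS

## 2.1. The Problem

Let $\rho\ge2$ and $w\ge1$ be integers. A nondegenerate problem is called *$(\rho,w,p)$-thin* if there is a set $Y$ of $p$ columns such that every nonempty face $Q_F$ has at most

$$\rho\,(d(F)+w)$$

ordinary columns. When $p=0$, this is simply a bound on the number of facets of each face.

**Theorem 1:** There is an absolute constant $C$ such that every $(\rho,w,p)$-thin problem satisfies

$$\Lambda\le n^{\,C\log(\rho+p/\log n)}\;H(78\rho w).$$

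The proof occupies the rest of this chapter.

## 2.2. Positions

We work in a nondegenerate problem. Consider a triple $P=(F,v,T)$, where $v$ is a vertex of $Q_F$ and $T\ge0$ is an integer. Let $W(P)$ be the set of vertices reached from $v$ by improving paths in $Q_F$ with at most $T$ edges. We call $P$ a *position of length $T$* if $W(P)$ contains no maximizer of $cx$ over $Q_F$. Every position has $d(F)\ge1$.

Associate with a position the family

$$\Delta(P)=\{S:\ S\subseteq Z(u)\setminus F\text{ for some }u\in W(P)\},$$

and let $V(P)\subseteq V(F)$ be the union of its members. The family is closed under taking subsets.

For another position $P'=(F',v',T')$, write $P'\le P$ if $F'\supseteq F$ and $W(P')\subseteq W(P)$. This relation is transitive and implies $\Delta(P')\subseteq\Delta(P)$.

The first lemma is the splitting step of [7] and [8], stated for sets of facets.

**Lemma 1:** Let $P=(F,v,T)$ be a position and let $t\ge0$ be an integer with $2t+1\le T$. There are positions $P^-,P^+\le P$ of length $t$ on the face $Q_F$ with the following property. For every $S\in\Delta(P^-)\cap\Delta(P^+)$ there is a position $P/S\le P$ of length $T-2t-1$ on the face $Q_{F\cup S}$.

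**Proof:** Let $u$ have the largest objective value among the vertices reached from $v$ by at most $T-t-1$ improving edges in $Q_F$. It does not maximize $cx$ over $Q_F$, so it has a neighbor $u'$ in $Q_F$ with $cu'>cu$. Put

$$P^-=(F,v,t),\qquad P^+=(F,u',t).$$

Both $W(P^-)$ and $W(P^+)$ lie in $W(P)$. Hence both triples are positions, and $P^\pm\le P$.

Let $S$ belong to both families. Choose $v'\in W(P^-)$ with $S\subseteq Z(v')$, and put $P/S=(F\cup S,v',T-2t-1)$. Every vertex of $W(P/S)$ is reached from $v$ within $T-t-1$ edges. It therefore lies in $W(P)$ and has value at most $cu$.

On the other hand, $Q_{F\cup S}$ contains a vertex of $W(P^+)$, whose value is at least $cu'>cu$. Thus $P/S$ is a position. ||

We call $P^-$ and $P^+$ the *ends* of $P$. We shall choose $t$ as follows. Given integers $T\ge M\ge2$, let $t$ be the largest integer with $M(2t+1)\le T$. Then

$$t+1\ge\frac{T+1}{3M},\qquad (T-2t-1)+1\ge\Big(1-\frac1M\Big)(T+1).\tag{2.1}$$

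For completeness we recover the known general bound.

**Lemma 2** (after [7], [8])**:** $H(N)\le(3N)^{\log N+1}$.

**Proof:** Consider a nondegenerate problem with at most $N$ columns and a position $P$ of length $T\ge N$. Choose $t$ as above with $M=N$.

Some position $P'\le P$ of length $t$ has $|V(P')|\le|V(P)|/2$. Otherwise any two such positions would share a column. We could then apply Lemma 1 with a one-element set $d(F)\le N$ times in succession, and obtain a position on a face of dimension zero.

Since $|V(P)|\ge1$ for every position, this halving can be repeated at most $\log N$ times before the length falls below $N$. By (2.1), every position has $T+1\le N(3N)^{\log N}$. Finally, if $\Lambda\ge1$, then $(\emptyset,v,\Lambda-1)$ is a position for some $v$. ||

The length of a position can also be bounded in terms of the columns it actually meets.

**Lemma 3:** Every position $P=(F,v,T)$ satisfies $T+1\le H(|V(P)|+1)$.

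**Proof:** Write $V=V(P)$. The coordinates in $Z(v)\setminus F\subseteq V$ parametrize the affine hull of $Q_F$. Hence $x\mapsto x_V$ is one-to-one on this hull, and $cx$ is an affine function of $x_V$ there.

Form a smaller problem from independent equations for the image of the hull, the conditions $x_V\ge0$, and the row

$$\sum_{g\in V}x_g+\xi=\Omega,\qquad \xi\ge0.$$

Take $\Omega$ so large that $\xi>0$ throughout $W(P)$. This problem is bounded and has $|V|+1$ columns. Each $u\in W(P)$ is a nondegenerate vertex of it, with the same edge directions and reduced profits as in $Q_F$.

Suppose $u$ is reached from $v$ by fewer than $T$ improving edges. An improving edge of $Q_F$ at $u$ ends in $W(P)$, so the coordinate that drops to zero belongs to $V$. The corresponding pivot in the smaller problem therefore ends at the same vertex.

Consequently every sequence of at most $T$ primal pivots from $v$ in the smaller problem stays in $W(P)$. Every vertex of $W(P)$ has an improving edge, so no such sequence reaches an optimal basis. ||

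## 2.3. A Potential Function

Put $\gamma=1/18$ and $\beta=1-\gamma$. Let $I$ be the least integer with $\beta^I\le\gamma/(4\rho)$. Then

$$I\le18\ln(72\rho)+1,\qquad \beta^{-I}<77\rho.\tag{2.2}$$

For $0\le i<I$, let $N_i(P)$ be the largest size of a union of $2^i$ members of $\Delta(P)$, with repetitions allowed. Let $N_I(P)=|V(P)|$, and define

$$\Psi(P)=\sum_{i=0}^{I}\beta^iN_i(P).$$

If $P'\le P$, then $N_i(P')\le N_i(P)$ for every $i$. Since $N_0(P)=d(F)$, we have

$$1\le d(F)\le\Psi(P)\le18n.\tag{2.3}$$

We say that $P'$ is *lighter* than $P$ if $P'\le P$ and $\Psi(P')\le(1-\gamma/4)\Psi(P)$. There are two cases, according to the share of the last term in $\Psi(P)$.

**Lemma 4:** Let $R=2I4^I+1$. Let $P$ be a position of length $T\ge R(2t+1)$ with

$$\beta^IN_I(P)\le\gamma\Psi(P).$$

Then some position of length $t$ is lighter than $P$.

**Proof:** Suppose not. Write $\Psi=\Psi(P)$ and $N_i=N_i(P)$. For each $i<I$ choose a union $U_i$ attaining $N_i$. Give each set $S$ of columns the weight

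$$\omega(S)=\sum_{i<I}\beta^i|S\cap U_i|.$$

This weight is additive on disjoint sets and never exceeds $\Psi$.

*Step 1: Every position $P'\le P$ of length $t$ nearly covers the sets $U_i$.* Choose unions $U_i'$ attaining $N_i(P')$. The set $U_i\cup U_i'$ is a union of $2^{i+1}$ members of $\Delta(P)$. It has at most $N_{i+1}$ elements, also when $i+1=I$. Hence

$$|U_i\setminus U_i'|\le(N_{i+1}-N_i)+\big(N_i-N_i(P')\big).$$

Multiply by $\beta^i$ and sum over $i<I$. The definition of $\Psi$ and the hypothesis give

$$\sum_{i<I}\beta^iN_{i+1}\le\Psi/\beta,\qquad \sum_{i<I}\beta^iN_i\ge(1-\gamma)\Psi.\tag{2.4}$$

The first brackets therefore contribute at most $(1/\beta-\beta)\Psi\le3\gamma\Psi$. The second brackets contribute at most $\Psi-\Psi(P')$, which is less than $\gamma\Psi$ because $P'$ is not lighter. Thus

$$\sum_{i<I}\beta^i|U_i\setminus U_i'|\le4\gamma\Psi.\tag{2.5}$$

*Step 2: Any two such positions share a heavy set.* Let $P',P''\le P$ have length $t$, with unions $U_i'$ and $U_i''$ as above. By (2.4) and (2.5),

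$$\sum_{i<I}\beta^i|U_i\cap U_i'\cap U_i''|\ge(1-9\gamma)\Psi=\Psi/2.$$

Choose an $i$ whose term is at least $\Psi/(2I)$. The set $U_i'\cap U_i''$ is a union of $4^i$ sets, each the intersection of a member of $\Delta(P')$ with a member of $\Delta(P'')$. Each of these intersections belongs to both families. So there is a set $S\in\Delta(P')\cap\Delta(P'')$ with

$$\omega(S)\ge\frac{\Psi}{2I4^I}.\tag{2.6}$$

*Step 3: Repetition.* Put $P_0=P$. For $j=0,\dots,R-1$, the position $P_j\le P$ will have length $T-j(2t+1)\ge2t+1$. Apply Step 2 to its ends to obtain a set $S_j$, and put $P_{j+1}=P_j/S_j$.

The columns of $S_0,\dots,S_{j-1}$ are among those fixed at zero in $P_j$, so $S_j$ is disjoint from them. By (2.6),

$$\omega(S_0\cup\dots\cup S_{R-1})\ge\frac{R\,\Psi}{2I4^I}>\Psi,$$

a contradiction. ||

Thinness is used only in the second case.

**Lemma 5:** In a $(\rho,w,p)$-thin problem, let $P=(F,v,T)$ be a position with $T\ge2t+1$ and

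$$\beta^IN_I(P)>\gamma\Psi(P),\qquad \Psi(P)>w.$$

Then at least one of the following exists:

a) a position of length $t$ that is lighter than $P$;

b) a position $P'\le P$ of length $T-2t-1$ on a face $Q_{F'}$ with $r(F')<r(F)$.

**Proof:** Write $\Psi=\Psi(P)$ and $N_I=N_I(P)$, and suppose a) fails. Each end $P^\pm$ then satisfies

$$\beta^I\big(N_I-N_I(P^\pm)\big)\le\Psi-\Psi(P^\pm)<\gamma\Psi/4<\beta^IN_I/4.$$

So each of $V(P^-)$ and $V(P^+)$ contains more than three quarters of $V(P)$. They have more than $N_I/2$ columns in common.

If one common column $g$ is pinning, then $P/\{g\}$ satisfies b). Otherwise all common columns are ordinary, and thinness gives $N_I<2\rho(d(F)+w)$. By the choice of $I$ and (2.3),

$$\gamma\Psi<\beta^IN_I<\frac\gamma2\,(d(F)+w)\le\frac\gamma2\,(\Psi+w).$$

This contradicts $\Psi>w$. ||

## 2.4. Proof of Theorem 1

Assume $\Lambda\ge1$ and start from a position $(\emptyset,v,\Lambda-1)$. Put

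$$M=R+\lceil p/\log n\rceil.$$

As long as the current position has length $T\ge M$ and potential greater than $w$, choose $t$ as in (2.1). Replace the position by one supplied by Lemma 4 or Lemma 5, whichever applies. Neither $\Psi$ nor $r$ ever increases. The replacements are of two kinds.

1) *A lighter position.* The potential is multiplied by at most $1-1/72$. By (2.3) this happens at most $72\ln(18n)$ times. Each time $T+1$ is divided by at most $3M$.

2) *A smaller value of $r$.* This happens at most $p$ times. Together these replacements divide $T+1$ by at most
$$(1-1/M)^{-p}\le e^{2p/M}\le n^3.$$

The process therefore stops. At that point either $T+1\le M$ or $\Psi\le w$. In the second case (2.2) gives $|V(P)|\le\beta^{-I}\Psi<77\rho w$, and Lemma 3 gives $T+1\le H(78\rho w)$. In both cases

$$\Lambda\le n^3\,(3M)^{72\ln(18n)+1}\,H(78\rho w).$$

By (2.2), $R$ is at most a fixed power of $\rho$. Hence $\log(3M)=O(\log(\rho+p/\log n))$, and the theorem follows. ||

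# CHAPTER 3. PROBLEMS WITH COUPLING CONSTRAINTS AND VARIABLES

## 3.1. The Problem

We take problem (P) of [15], with the objective written separately and the coupling columns denoted by $E_i$. It asks to maximize a linear function subject to

$$\begin{aligned}D_0x_0+D_1x_1+\dots+D_kx_k+E_0y&=b_0,\\ G_ix_i+E_iy&=b_i\qquad(i=1,\dots,k),\\ x_0,\dots,x_k,\,y&\ge0.\end{aligned}\tag{P}$$

There are $m_0$ coupling constraints, $p$ coupling variables $y$, and $n$ columns in all. The assumptions on (1.2) remain in force.

Let $\sigma(G)$ be the largest size of a minimal linearly dependent set of columns of $G$, with $\sigma(G)=1$ if there is no such set. A matrix with $s$ rows has $\sigma(G)\le s+1$. In computational terms, $\sigma(G)-1$ is the largest number of nonzeros in an updated nonbasic column of $G$.

Block $i$ is a *Leontief block* if every column of $G_i$ has at most one positive entry, $E_i\le0$, and $b_i>0$. Its size is unrestricted.

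## 3.2. Counting Ordinary Columns

Assume that (P) is nondegenerate, and let $Y$ be the set of coupling columns. Fix a nonempty face $Q_F$. Let $K_i$ be the kernel of $G_i$ after deletion of the columns in $F$. Regard $x_0$ as a block with no rows, so that $K_0$ consists of all vectors on its columns outside $F$.

Put $L_F^0=\{z\in L_F:z_Y=0\}$. This is the subspace of $K_0\oplus\dots\oplus K_k$ cut out by the $m_0$ coupling rows. Therefore

$$\sum_{i=0}^k\dim K_i\le\dim L_F^0+m_0\le d(F)+m_0.\tag{3.1}$$

**Lemma 6:** No coupling column is ordinary. Block 0 has at most $\dim K_0$ ordinary columns. For $i\ge1$, block $i$ has at most $\sigma(G_i)\dim K_i$ ordinary columns.

**Proof:** Let $g\in V(F)$, and suppose that $z_g=0$ for all $z\in L_F^0$. Adding $g$ to $F$ then lowers $\dim L_F$ by one and leaves $L_F^0$ unchanged. Since $r(F)=\dim L_F-\dim L_F^0$, the column is pinning.

Hence every ordinary column lies in the support of $L_F^0$, and so in the support of some $K_i$. This settles the coupling columns and block 0. For $i\ge1$, the space $K_i$ has a basis of vectors supported on minimal dependent sets. Its support thus has at most $\sigma(G_i)\dim K_i$ elements. ||

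**Lemma 7:** A Leontief block $i$ has at most $2\dim K_i$ columns in $V(F)$.

**Proof:** For each row $a$ of the block, let $\nu_a$ count the columns of $G_i$ outside $F$ with a positive entry in that row. Let $\nu$ count those outside $F$ with no positive entry.

At every feasible point, $G_ix_i=b_i-E_iy>0$. Hence $\nu_a\ge1$. If $\nu_a=1$, the variable concerned is positive throughout $Q_F$, so its column is not in $V(F)$. The number of columns of the block in $V(F)$ is therefore at most

$$\nu+\sum_{\nu_a\ge2}\nu_a\le2\Big(\nu+\sum_a(\nu_a-1)\Big).$$

The expression in parentheses is the number of remaining columns minus the number of rows. It is at most $\dim K_i$. ||

## 3.3. The Bound

**Theorem 2:** Let $\rho\ge2$ be an integer. Suppose that each block $i\ge1$ of (P) either has $\sigma(G_i)\le\rho$ or is a Leontief block. Then, whether or not (P) is degenerate,

$$\Lambda\le n^{\,C\log(\rho+p/\log n)}\;H\big(78\rho(m_0+1)\big).\tag{3.2}$$

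The graph diameter of the feasible polyhedron satisfies the same bound.

**Proof:** Given a starting basis, perturb $b$ as in Section 1.2. The matrices do not change, and the right-hand sides of the Leontief blocks stay positive. By Lemmas 6 and 7 and (3.1), the perturbed problem is $(\rho,m_0+1,p)$-thin. Theorem 1 gives (3.2).

For the diameter, choose an objective whose only maximizer is the target vertex. Each primal pivot either leaves the vertex unchanged or traverses an edge. ||

Taking $\rho=s+1$ gives (1.1). Lemma 2 now yields the following.

**Corollary:** Under the hypotheses of Theorem 2, $\Lambda$ is bounded by a polynomial in $n$ whenever

$$\rho=O(1),\qquad p=O(\log n),\qquad m_0\le2^{O(\sqrt{\log n})}.$$

The degree depends only on the constants implied in these three conditions.

## 3.4. Observations

1) With no blocks and no coupling variables, (P) is an arbitrary problem with $m_0$ rows. Hence the worst case among problems with at most $m_0$ coupling constraints is at least $H(m_0)$. Conversely, any improved bound on $H$ carries over to (P) through (3.2).

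2) With $m_0=0$ and blocks consisting of one row and one slack column, (P) is an arbitrary system of inequalities in $p$ nonnegative variables. The range $p=O(\log n)$ is the one in which Larman's bound [10] is polynomial for that special case.

3) A two-stage stochastic program with expectation constraints has the form (P). The corollary applies to any number of scenarios, each with a bounded number of rows. It allows $O(\log n)$ first-stage variables and $2^{O(\sqrt{\log n})}$ first-stage and expectation constraints.

4) The standard linear program of a discounted Markov decision process, with positive initial weights on all states, is a Leontief block. The corollary thus covers any number of such processes, of any size, joined by $2^{O(\sqrt{\log n})}$ arbitrary linear constraints. The bound does not depend on the discount factors.

# CHAPTER 4. NESTED AND STAIRCASE BLOCKS

## 4.1. Nested Blocks

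Chapter 5 of [15] considers blocks that are again block-angular with coupling constraints. Theorem 2 applies to them through the next lemma.

**Lemma 8:** Let $G$ be block-angular with $h$ coupling rows and no coupling variables. If each of its blocks has $\sigma\le\sigma_0$, where $\sigma_0\ge1$, then $\sigma(G)\le(h+1)\sigma_0$.

**Proof:** Restrict $G$ to a minimal dependent set of columns. Its kernel is one-dimensional and has full support. Removing the $h$ coupling rows leaves a kernel of dimension at most $h+1$. This kernel is the direct sum of the kernels of the blocks, with columns belonging to no block counted as zero columns. As in Lemma 6, its support has at most $(h+1)\sigma_0$ elements. ||

**Proposition 1:** Suppose that every $G_i$ in (P) is nested to depth at most $\ell$ by coupling constraints only. Suppose also that each division has at most $h\ge1$ coupling rows, and that each innermost block has at most $h$ rows. Then (3.2) holds with $\rho=(h+1)^{\ell+1}$.

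**Proof:** The innermost blocks have $\sigma\le h+1$. Apply Lemma 8 at each level, and then Theorem 2. ||

## 4.2. Application to Staircase Problems

A *staircase matrix of width $h$* has its rows divided into stages of at most $h$ rows. Its columns are divided into consecutive groups, and group $j$ has nonzeros only in stages $j$ and $j+1$.

Winkler's repeated bisection gives such a matrix a depth logarithmic in the number of stages. Proposition 1 then yields only a quasi-polynomial bound. We obtain a polynomial bound under an additional hypothesis.

Let $K$ be the kernel of a matrix $G$ after some columns have been deleted. Each remaining column $g$ defines the functional $z\mapsto z_g$ on $K$. Two nonzero functionals are in the same *class* if they are proportional. The *ratio number* $f(G)$ is the least integer $f\ge2$ such that there are at most $f$ classes whenever $\dim K=2$.

This number is unchanged by scaling rows or columns. A totally unimodular matrix has $f\le4$. By Cramer's rule, an integer matrix whose subdeterminants are at most $D\ge1$ in absolute value has $f\le(2D+1)^2$.

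The following is a weak form of a bound of Kung [9].

**Lemma 9:** After any deletion of columns, a set of coordinate functionals spanning a space of dimension $q\ge1$ has at most $f^{q-1}$ classes, where $f=f(G)$.

**Proof:** The case $q=1$ is clear. Let $q=2$. While $\dim K>2$, some coordinate functional lies outside the given span. Delete its column. Restriction to the new kernel is one-to-one on the span, so it preserves the classes. When $\dim K=2$, the definition of $f$ applies.

For $q>2$, choose a nonzero member and delete its column. The other classes restrict to nonzero functionals spanning a space of dimension $q-1$. Classes that become proportional lie in a common plane with the chosen member. By the case $q=2$, each such plane contains at most $f-1$ other classes. By induction, the total is at most $1+(f-1)f^{q-2}\le f^{q-1}$. ||

**Lemma 10:** Let $G$ be a staircase matrix of width $h\ge1$ and ratio number $f$. If deleting columns leaves a kernel $K$ of dimension $e$, then the coordinate functionals on $K$ form at most $3ef^{2h-1}$ classes.

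**Proof:** Assume $e\ge1$, and number the remaining columns in the order of their groups. Let $K_{\le j}$ and $K_{>j}$ be the subspaces of $K$ supported on the first $j$ columns and on the other columns respectively.

These two sets of columns share at most two stages, hence at most $2h$ rows. For $z\in K$, the vector $Gz_{\le j}=-Gz_{>j}$ vanishes outside the shared rows. The map $z\mapsto Gz_{\le j}$ thus has rank at most $2h$. Its kernel is $K_{\le j}\oplus K_{>j}$, which therefore has codimension at most $2h$ in $K$.

Call column $j$ a *break* if $K_{>j}\ne K_{>j-1}$. There are at most $e$ breaks, and the other columns form at most $e+1$ consecutive runs. For a run $j+1,\dots,j'$ we have $K_{>j}=K_{>j'}$. All functionals of the run vanish on $K_{\le j}\oplus K_{>j}$, so they span a space of dimension at most $2h$.

By Lemma 9, the number of classes is at most $e+(e+1)f^{2h-1}\le3ef^{2h-1}$. ||

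**Theorem 3:** Theorem 2 and its corollary remain valid if blocks of a third kind are allowed: $E_i=0$, and $G_i$ is a staircase matrix of width $h$ and ratio number $f$ with $3f^{2h}\le\rho$.

In particular, consider a staircase problem of fixed width and fixed ratio number, with any number of stages and with $2^{O(\sqrt{\log n})}$ additional arbitrary rows. From every feasible basis it has a primal pivot sequence of polynomial length to an optimal basis.

**Proof:** Perturb as before and fix a nonempty face $Q_F$. Since $E_i=0$, the part in block $i$ of every $z\in L_F$ lies in $K_i$. A column of this block in $V(F)$ therefore defines a nonzero functional on $K_i$, and columns in one class define parallel facets of $Q_F$.

A polyhedron has at most two mutually parallel facets. By Lemma 10, the block has at most

$$6f^{2h-1}\dim K_i\le3f^{2h}\dim K_i\le\rho\dim K_i$$

columns in $V(F)$. The proof of Theorem 2 now applies unchanged. ||

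# CHAPTER 5. CONCLUSIONS

For small or Leontief blocks and $O(\log n)$ coupling variables, the length of a shortest primal pivot sequence is at most a polynomial factor above the worst case for problems with $O(m_0+1)$ columns. This is a counterpart, for the number of iterations, of Winkler's reduction of each iteration to the blocks and the Working Basis.

The results fall short of a complete answer in three respects.

1) They are existence results. The proof maximizes over reachable vertices and over unions of their zero sets, and we do not know how to do this efficiently. The constant $C$ is large, and we have not tried to reduce it.

2) For general blocks the exponent grows with the logarithm of the block size. We do not know whether the block size can be moved entirely into the argument of $H$.

3) We do not obtain a polynomial bound for all staircase problems of fixed width. Their ratio number can grow with the number of stages, and a face of small dimension can then have many facets. Theorem 1 shows that any family of problems requiring superpolynomially many pivots must, after perturbation, have faces with an unbounded ratio of facets to dimension.

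# BIBLIOGRAPHY

[1] Adiprasito, K.A. and B. Benedetti, (2014) "The Hirsch Conjecture Holds for Normal Flag Complexes", *Mathematics of Operations Research*, Vol. 39.

[2] Bonifas, N., M. Di Summa, F. Eisenbrand, N. Hähnle and M. Niemeier, (2011) "On Sub-determinants and the Diameter of Polyhedra", arXiv:1108.4272.

[3] Borgwardt, S., W. Grewe and J. Lee, (2023) "On the Diameter of a 2-Sum of Polyhedra", arXiv:2311.02047.

[4] Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel, (2020) "Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time", arXiv:2002.07745.

[5] Eisenbrand, F., N. Hähnle, A. Razborov and T. Rothvoß, (2010) "Diameter of Polyhedra: Limits of Abstraction", *Mathematics of Operations Research*, Vol. 35.

[6] Grinold, R.C., (1971) "The Hirsch Conjecture in Leontief Substitution Systems", *SIAM Journal on Applied Mathematics*, Vol. 21.

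[7] Kalai, G., (1992) "Upper Bounds for the Diameter and Height of Graphs of Convex Polyhedra", *Discrete and Computational Geometry*, Vol. 8.

[8] Kalai, G. and D.J. Kleitman, (1992) "A Quasi-polynomial Bound for the Diameter of Graphs of Polyhedra", *Bulletin of the American Mathematical Society*, Vol. 26.

[9] Kung, J.P.S., (1993) "Extremal Matroid Theory", in *Graph Structure Theory*, Contemporary Mathematics, Vol. 147.

[10] Larman, D.G., (1970) "Paths on Polytopes", *Proceedings of the London Mathematical Society*, Vol. 20.

[11] Liu, T., D. Ge and Y. Ye, (2026) "A Curved-Path Refinement of the Kalai–Kleitman Diameter Bound", arXiv:2609.33434.

[12] Natura, B., (2026) "Circuit Diameter of Polyhedra is Strongly Polynomial", arXiv:2602.06958.

[13] Santos, F., (2013) "Recent Progress on the Combinatorial Diameter of Polytopes and Simplicial Complexes", arXiv:1307.5900.

[14] Todd, M.J., (2014) "An Improved Kalai–Kleitman Bound for the Diameter of a Polyhedron", *SIAM Journal on Discrete Mathematics*, Vol. 28.

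[15] Winkler, C., (1974) "Basis Factorization for Block-Angular Linear Programs: Unified Theory of Partitioning and Decomposition Using the Simplex Method", IIASA Research Report RR-74-22.
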